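# Minimizing the number of tardy jobs on a single machine: the limits of perfect relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briand and Ourari bound the number of tardy jobs on a single machine by enlarging the execution windows until the instance is *perfect*, *i.e.*, until each pyramid is a chain of nested windows. This paper determines how good such a bound can be. If the optimum has $k$ on-time jobs, a perfect relaxation with at most $2k$ can be built in quadratic time. For some instances, every perfect relaxation has at least $2k-1$. Relaxing only the due dates, only the release dates, or minimizing the total variation can overestimate $k$ by a factor linear in the number $n$ of jobs. For the on-time weight, the worst-case factor of the best perfect relaxation is $\Theta(\sqrt n)$. Finally, in the unweighted case, a relaxation with factor $1+\varepsilon$ always exists if each pyramid may consist of $O(\varepsilon^{-4})$ chains, and $\Omega(1/\varepsilon)$ chains are sometimes necessary.

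**Keywords.** Single machine scheduling, tardy jobs, pyramids, relaxations, worst-case analysis.

**Mathematics Subject Classification.** 90B35, 90C27.

## 1. Introduction

A set $V$ of $n$ jobs has to be processed without preemption on one machine. Job $j$ needs $p_j$ time units and is on time if it is executed inside its window $W_j=[r_j,d_j]$. The problem $1|r_j|\sum U_j$ asks for as few tardy jobs as possible, and is strongly NP-hard [10]. We write $A(V)$ for the maximum number of on-time jobs and $OPT(V)=n-A(V)$ for the minimum number of tardy jobs.

Briand and Ourari [4] give a mixed-integer program (MIP) that is exact on the instances they call perfect. To bound $OPT(V)$ from below, they enlarge the windows until a perfect instance $V'$ is reached, and they solve $V'$. Their implementation moves only due dates, and its bound is optimal in about 90% of the comparisons they report. To improve it, they suggest moving release dates as well, while keeping the total variation small.

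We study how far this approach can be taken. The main results are as follows.

- A relaxation of both kinds of dates always achieves $A(V')\le 2A(V)$. No rule for choosing a perfect relaxation, whatever its running time, can guarantee less than $2A(V)-1$.
- Neither the relaxation used in [4] nor the one suggested there guarantees a constant factor.
- Among the classes defined by forbidding relative orders of dates, a constant factor is possible exactly for those that contain all perfect instances.
- If a pyramid may consist of a bounded number of chains, the best factor tends to 1 as this bound grows, independently of $n$. This is an existence result.

All these factors concern the number of on-time jobs. For the number of tardy jobs they give additive errors: the best perfect relaxation may return 0 when $\lfloor n/3\rfloor$ jobs must be tardy.

After a review of related works in Section 2, Section 3 gives the definitions and a basic lemma. Section 4 builds the relaxation with factor two. Section 5 proves the matching lower bound and treats branching, the schemes of [4], and weights. Sections 6 and 7 deal with other interval structures.

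## 2. Related works

Tops and pyramids were introduced by Erschler *et al.* [9] in a dominance theorem for feasibility. Exact methods for $1|r_j|\sum U_j$ include [2,8,14], and Kise, Ibaraki and Mine [12] solve the agreeable case in polynomial time. Perfect relaxations were proposed and tested in [4]. We know of no worst-case analysis of them.

Maximizing $A(V)$ is also known as throughput maximization. Spieksma [15] and Bar-Noy *et al.* [3] show that the earliest-completion greedy rule is a 2-approximation, and that the time-indexed linear program has integrality gap 2. Lemma 4.1 is the observation behind their greedy analysis. The gap example, a short flexible job competing with a long rigid one, is an ingredient of Theorem 5.1. By itself that example is perfect, so it says nothing about perfect relaxations.

Chuzhoy, Ostrovsky and Rabani [7] obtain the ratio $e/(e-1)+\varepsilon$ by cutting time into blocks with the help of a greedy schedule. Recent improvements [1,6,16] reach $12/11+\varepsilon$. Section 7 borrows the blocks of [7] and the idea, used in [1], of rematching jobs to the time slots of a solution. These papers compute schedules, whereas we measure what is lost when an order structure is imposed on the windows. We do not improve their approximation ratios.

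The main tool of Section 7 comes from voting theory. It is due to Jiang, Munagala and Wang [11], with an improved constant by Charikar *et al.* [5].

## 3. Perfect instances and relaxations

All data are integers, with $p_j\ge1$ and $r_j+p_j\le d_j$. Dates may be negative, since the time origin plays no role. A *placement* of $j$ is an interval $[s,s+p_j]\subseteq W_j$ with $s$ integer. A *schedule* assigns placements with disjoint interiors to some of the jobs, namely the on-time ones. A job is *rigid* if $p_j=d_j-r_j$.

A *relaxation* $V'$ of $V$ has the same jobs and processing times, and windows $W'_j=[r'_j,d'_j]\supseteq W_j$. Clearly $OPT(V')\le OPT(V)$. We say that $W_j$ *strictly contains* $W_i$ if $r_j<r_i$ and $d_i<d_j$.

**Definition 3.1** ([4,9])**.** A *top* is a job whose window strictly contains no other window. Its *pyramid* consists of the jobs whose windows strictly contain its own. An instance is *perfect* if $r_i\ge r_j\Leftrightarrow d_i\le d_j$ for all jobs $i,j$ in a common pyramid.

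**Definition 3.2.** Two windows are *nested* if one is a subset of the other. The *width* of an instance is the largest number of jobs in one pyramid whose windows are pairwise non-nested.

By Dilworth's theorem, the width is at most $\omega$ exactly when each pyramid is a union of $\omega$ chains. Perfect instances have width at most 1. Jobs whose windows strictly contain the window of a common job always lie in a common pyramid. Hence deleting jobs does not increase the width.

**Lemma 3.3.** *Let $V'$ be a relaxation of width at most 1, and let $x,y,z$ be distinct jobs. At least one of the following holds:*
$$r'_z\le r_y,\qquad d'_y\ge d_z,\qquad r'_x\le r_z,\qquad d'_x\ge d_y .$$

*Proof.* Otherwise $r'_y\le r_y<r'_z\le r_z<r'_x$ and $d'_x<d_y\le d'_y<d_z\le d'_z$. Then $W'_y$ and $W'_z$ are not nested, and both strictly contain $W'_x$. $\square$

**Example 3.4.** Take $W_x=[2,4]$, $W_y=[0,7]$ and $W_z=[1,8]$, with $p_x=1$, $p_y=4$ and $p_z=2$. If $x$ and $y$ are on time, they occupy $[2,3]$ and $[3,7]$, which leaves no room for $z$. So $OPT=1$. However, the four cases of Lemma 3.3 make the following sequences feasible, respectively, inside $[0,8]$:
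$$z\prec x\prec y,\qquad z\prec x\prec y,\qquad x\prec y\prec z,\qquad y\prec x\prec z .$$
Thus every perfect relaxation gives the lower bound 0.

In all our examples, the original windows and the schedules exhibited for $V'$ lie in an interval that depends only on $V$. To *juxtapose* instances is to translate them so that these intervals are disjoint. Optimal values then add up, and so do the sizes of the exhibited schedules. Juxtaposing copies of Example 3.4 gives instances with $OPT=n/3$ whose perfect relaxations all have no tardy job.

## 4. A mixed relaxation with factor two

Consider the following greedy rule, with $t_0=-\infty$. At step $i$, among the placements of unselected jobs that start at or after $t_{i-1}$, choose one that ends first. Select its job and call its end $t_i$. Stop when no such placement exists.

Let $G$ be the set of selected jobs, $g=|G|\le A(V)$, and $T=\{t_1,\dots,t_g\}$. An interval $[s,e]$ *hits* $t$ if $s<t\le e$. Two intervals with disjoint interiors never hit the same point.

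**Lemma 4.1** ([3,15])**.** *Every placement of a job outside $G$ hits a point of $T$.*

*Proof.* Let $[s,e]$ be the placement, and let $i\ge0$ be the largest index with $t_i\le s$. The placement is available at step $i+1$, so $s<t_{i+1}\le e$. $\square$

The idea is to enlarge each window as far as this property allows.

**Theorem 4.2.** *For every instance $V$, a perfect relaxation with $A(V')\le 2A(V)$ can be computed in $O(n^2)$ time. Equivalently, $OPT(V')\ge 2\,OPT(V)-n$.*

*Proof.* For $p\ge1$, split $T$ into *$p$-clusters* by cutting between consecutive points that are more than $p$ apart. The integers $s$ for which $[s,s+p]$ hits a given $p$-cluster $K$ form the range
$$\min K-p,\ \dots,\ \max K-1 .$$
The integer $\max K$ belongs to no such range, so different ranges are separated.

Let $j\notin G$. Its possible starting times are consecutive integers. By Lemma 4.1, they lie in the range of a single $p_j$-cluster $K_j$. Set
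$$W'_j=[\min K_j-p_j,\ \max K_j+p_j-1].$$
Then $W'_j\supseteq W_j$ and $W'_j\cap T=K_j$, and every placement of $j$ in $W'_j$ hits $T$. Give the jobs of $G$ a common window that strictly contains all the original windows and all those just defined. This takes $O(n^2)$ time.

A schedule of $V'$ has at most $g$ jobs from $G$ and at most $|T|=g$ other jobs. Hence $A(V')\le 2g\le 2A(V)$.

It remains to show that $V'$ is perfect. Let $i$ and $j$ be in the pyramid of a top $x$; then $x\notin G$. We show that $W'_i$ and $W'_j$ are equal or that one strictly contains the other. This is clear if $i$ or $j$ is in $G$. Otherwise $K_x\subseteq K_i\cap K_j$, so the two clusters intersect. If $p_i=p_j$, the clusters coincide, and so do the windows. If $p_i<p_j$, then $K_i\subseteq K_j$, and $W'_j$ strictly contains $W'_i$. $\square$

## 5. The limits of perfect relaxations

The next theorem shows that Theorem 4.2 is best possible up to one job, for every value of $A(V)$.

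**Theorem 5.1.** *For every $k\ge1$, there is an instance $V_k$ with $3k-2$ jobs and $A(V_k)=k$ such that every relaxation of width at most 1, and in particular every perfect relaxation, has a schedule of $2k-1$ jobs.*

*Proof.* Let $u_k=2\cdot21^{k-1}$. Instance $V_1$ consists of one rigid job with window $[-1,1]$. Writing $u=u_k$, we obtain $V_{k+1}$ from $V_k$ by adding three jobs:

| Job | Window | Processing time |
|---|---|---|
| $y_k$ | $[-5u,\ 5u]$ | $6u$ |
| $z_k$ | $[-3u,\ 11u]$ | $4u$ |
| $c_k$ | $[u,\ 11u]$ | $10u$ |

By induction, the windows of $V_k$ lie in $[-u_k,u_k]$ and its total processing time is $u_k$.

We first compute $A(V_k)$. At most one placement of a schedule has 0 in its interior. Every placement of the initial job or of a job $y_i$ is of this kind. A placement of $z_i$ that is not of this kind starts at or after 0, and therefore overlaps $c_i$. Hence $A(V_k)\le 1+(k-1)$. The initial job together with the jobs $c_i$ attains this value.

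We now prove by induction that every relaxation of $V_k$ of width at most 1 has a schedule of $2k-1$ jobs inside $[-u_k,u_k]$. This is clear for $k=1$. Consider such a relaxation of $V_{k+1}$, and let $u=u_k$. Its restriction to $V_k$ has a schedule $\Sigma$ of $2k-1$ jobs inside $[-u,u]$. There are three cases.

- If $r'_{z_k}\le-5u$, add to $\Sigma$ the job $z_k$ on $[-5u,-u]$ and the job $c_k$ on $[u,11u]$.
- If $d'_{y_k}\ge11u$, add to $\Sigma$ the job $z_k$ on $[u,5u]$ and the job $y_k$ on $[5u,11u]$.
- Otherwise, Lemma 3.3 shows that every job $x\in V_k$ has $r'_x\le-3u$ or $d'_x\ge5u$. So $W'_x$ contains $[-3u,-2u]$ or $[4u,5u]$. As the total processing time of $V_k$ is $u$, all its jobs can be scheduled in these two intervals. Add $y_k$ on $[-2u,4u]$ and $z_k$ on $[5u,9u]$. This gives $3k\ge2k+1$ jobs.

Each case yields at least $2k+1$ jobs inside $[-u_{k+1},u_{k+1}]$. $\square$

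The large numbers are not essential. For fixed $k$, juxtaposed copies of $V_k$ give the factor $2-1/k$ with bounded processing times.

We now express the result in terms of tardy jobs. Let $LB^*(V)$ be the largest value of $OPT(V')$ over all perfect relaxations $V'$.

**Corollary 5.2.** *Let $0\le U<n$. Over the instances with $n$ jobs and $OPT=U$, the maximum of $OPT-LB^*$ lies between*
$$\gamma=\min\{U,\ n-U-1,\ \lfloor (n-1)/3\rfloor\}\qquad\text{and}\qquad\min\{U,\ n-U\}.$$
*These values differ by at most 1 when $U\le n/3$ or $U\ge2n/3$.*

*Proof.* The upper bound follows from Theorem 4.2 and $LB^*\ge0$.

For the lower bound, the numbers $U-\gamma$ and $n-U-1-\gamma$ are non-negative and sum to at least $\gamma$. So we can write $\gamma=a+b$ with $0\le a\le U-\gamma$ and $0\le b\le n-U-1-\gamma$. Juxtapose $V_{a+1}$ and $b$ copies of Example 3.4. The gap is at least $a+b$. An optimal solution has $a+1+2b\le n-U$ on-time jobs and $2a+b\le U$ tardy jobs.

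Add isolated jobs to bring the first count to $n-U$, and copies of the initial rigid job to bring the second to $U$. The exhibited schedules still give a gap of at least $\gamma$. $\square$

Branching on windows or on the status of jobs does not easily remove this obstacle. A *node* is a perfect instance on a subset of $V$, with the same processing times and arbitrary windows, together with a set of jobs that its schedules must contain. A family of nodes *covers* $V$ if every schedule of $V$ is a schedule of some node.

**Corollary 5.3.** *Let $k\ge2$, and let $V$ consist of $q$ juxtaposed copies of $V_k$, so that $A(V)=kq$. If $L$ nodes cover $V$, one of them has a schedule of at least $(2k-1)(q-6k\ln L)$ jobs. Hence, for fixed $\varepsilon>0$, a cover that certifies the factor $2-\varepsilon$ may need $2^{\Omega(n)}$ nodes.*

*Proof.* A *test* of a copy is one of its jobs together with the first or the last placement of that job. Each copy has $N\le6k$ tests. Choosing one test per copy gives $N^q$ schedules, and some node accepts at least $N^q/L$ of them. Suppose that $f$ copies have a test that occurs in none of these accepted schedules. Then $1/L\le(1-1/N)^f$, so $f\le N\ln L$.

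On each other copy, the node contains all the jobs, requires none of them, and gives them windows that contain the original ones. Take one accepted schedule. On each of these $q-f$ copies, replace its test by the schedule of Theorem 5.1. $\square$

The schemes considered in [4] can be much worse than the one of Theorem 4.2.

**Proposition 5.4.** *For every $m\ge1$, there is an instance with $n=2m+2$ and $A(V)=1$ for which $A(V')\ge m$ whenever the perfect relaxation $V'$ changes only due dates, changes only release dates, or minimizes $\sum_j(r_j-r'_j+d'_j-d_j)$ among perfect relaxations.*

*Proof.* All jobs are rigid. There are $m$ copies of a job $x$ with window $[-1,1]$ and $m$ copies of a job $y$ with window $[-3m,3m]$. Two further jobs $z^-$ and $z^+$ have windows $[-8m^2,2m]$ and $[-2m,8m^2]$. Any two jobs overlap, so $A(V)=1$.

Suppose that only due dates change. If every copy of $y$ has $d'\ge8m^2$, these $m$ copies can be scheduled together. Otherwise, apply Lemma 3.3 to any copy of $x$, a copy of $y$ with $d'<8m^2$, and $z^+$. It shows that every copy of $x$ has $d'\ge3m$, so these $m$ copies can be scheduled together. The case of release dates is symmetric.

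Giving every copy of $x$ the window $[-3m,3m]$ makes all pyramids empty, with total variation $6m^2-2m$. A relaxation of minimum variation therefore moves no date by $8m^2-2m$ or more. By Lemma 3.3 applied to $x,z^-,z^+$, each copy of $x$ has $r'\le-2m$ or $d'\ge2m$. All these copies can be scheduled in $[-2m,0]$ and $[0,2m]$. $\square$

With positive weights $w_j$, let $A^w(V)$ be the maximum on-time weight. In this setting no constant factor is possible.

**Theorem 5.5.** *Every weighted instance has a perfect relaxation with $A^w(V')\le(2\sqrt n+1)A^w(V)$. For infinitely many $n$, there is an instance for which every relaxation of width at most 1 satisfies $A^w(V')\ge\frac14\sqrt n\,A^w(V)$.*

*Proof.* Call a job heavy if $w_j\ge A^w(V)/\sqrt n$. Apply the construction of Theorem 4.2 to the heavy jobs, so that $g\le\sqrt n$. Give the light jobs the common window of $G$, chosen large enough. The result is perfect by the same argument. In any of its schedules, the light jobs weigh at most $\sqrt nA^w(V)$ and the jobs of $G$ weigh at most $A^w(V)$. There are at most $g$ other jobs, each of weight at most $A^w(V)$.

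For the lower bound, let $\delta_i=2m(2m+2)^{i-1}$ and $P_i=(2m+1)\delta_i$, so that $\delta_{i+1}=P_i+\delta_i$. Level $i=1,\dots,m$ consists of the following rigid jobs:

- one job $y_i$ of weight $m$, with window $[0,P_i]$;
- $m$ copies of a job $z_i$ of weight 1, with window $[P_i-\delta_i,P_i+\delta_i]$;
- $m$ copies of a job $x_i$ of weight 1, with window $[P_i-m,P_i-m+1]$.

A schedule has at most one job $y_i$ in total, and at most one job of weight 1 per level. So $A^w(V)\le2m$.

In $V'$, each level $i$ can contribute weight $m$ inside $[\delta_i,\delta_{i+1}]$. If $d'_{y_i}\ge\delta_{i+1}$, place $y_i$ on this interval. If all copies of $z_i$ have $r'\le0$, place them in $[\delta_i,P_i]$. Otherwise, by Lemma 3.3, each copy of $x_i$ has $r'\le P_i-2m$ or $d'\ge P_i$, and all of them can be placed in $[P_i-2m,P_i-m]$ and $[P_i-m,P_i]$. Thus $A^w(V')\ge m^2$. Since $n\le3m^2$, the ratio is at least $m/2\ge\sqrt n/4$. $\square$

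## 6. Other interval structures

One may try to replace perfection by another condition on the order of the dates. An instance *contains* a permutation $\pi$ of $\{1,\dots,m\}$ if it has jobs $j_1,\dots,j_m$ with $r_{j_1}<\dots<r_{j_m}$ and with $d_{j_a}<d_{j_b}$ whenever $\pi(a)<\pi(b)$. Otherwise it *avoids* $\pi$. For example, agreeable instances are those that avoid $(2,1)$. Instances of width at most $\omega$ are those that avoid $(2,3,\dots,\omega+2,1)$.

Call $\pi$ *perfect* if there are no $a<b<c$ with $\pi(c)<\pi(a)<\pi(b)$. These are the stack-sortable permutations of Knuth [13]. They are exactly the permutations that perfect instances can contain.

**Theorem 6.1.** *Let $\pi$ be a permutation of length $m\ge2$.*

*(i) If $\pi$ is perfect, then for every $M\ge1$ there is an instance with $mM$ jobs and $A(V)\le m$ such that every relaxation avoiding $\pi$ has $A(V')\ge M$.*

*(ii) For any $\pi$, there is an instance with $4m+1$ jobs and $A(V)\le2m+1$ such that every relaxation avoiding $\pi$ has $A(V')\ge2m+2$.*

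*Proof.* (i) For an interval $I$, let $I^+$ be $I$ extended by $M|I|$ on each side. We build intervals $I_1,\dots,I_m$ such that any windows with $I_a\subseteq W_a\subseteq I_a^+$ realize $\pi$.

As $\pi$ is perfect, the indices $a>1$ with $\pi(a)<\pi(1)$ precede those with $\pi(a)>\pi(1)$. Build intervals for these two groups by induction; either group may be empty. Choose $I_1$, of positive length, so that it strictly contains every $I_a^+$ of the first group. Translate the second group so that all its $I_a^+$ lie strictly to the right of $I_1^+$.

Now take $M$ rigid jobs with window $I_a$ for each $a$. Clearly $A(V)\le m$. If $V'$ avoids $\pi$, there is an index $a$ for which none of the $M$ relaxed windows stays inside $I_a^+$. These $M$ jobs can all be scheduled in the two side parts of $I_a^+$.

(ii) There are $m+1$ *spacers* $s_i$, of length $2^i$ for $1\le i\le m+1$. There are $m$ *main jobs* $a_j$, of length $2^{m+1+j}$ for $1\le j\le m$. Let $P$ be the total length of these $2m+1$ jobs, and put $j^*=m+1-\pi(j)$. The spacers have window $[0,3P]$, and $a_j$ has window
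$$[\,2^j+1,\ 3P-2^{j^*}-1\,].$$
The main jobs realize $\pi$. For each $j$, add two rigid jobs of length $2P$. Job $b_j$ starts at $2^j+2^{m+1+j}$, and job $\bar b_j$ ends at $3P-2^{j^*}-2^{m+1+j}$. All these rigid jobs cover $[P,2P]$.

A schedule of $2m+2$ jobs would contain one rigid job and all the spacers and main jobs, so it would fill $[0,3P]$. Suppose that the rigid job is $b_j$. By uniqueness of binary expansions, the jobs before it are $s_j$ and $a_j$. Then $a_j$ starts no later than $2^j$, which is before its release date. The case of $\bar b_j$ is symmetric. Hence $A(V)\le2m+1$.

A relaxation avoiding $\pi$ moves a date of some main job $a_j$. By symmetry, assume that $r'_{a_j}\le2^j$. From time 0, process $s_j$, $a_j$ and $b_j$, then the other main jobs, then the other spacers. The other main jobs run inside $[2P,3P-2^{m+1}]$, which lies in their windows. All $2m+2$ jobs are on time. $\square$

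Theorems 4.2 and 6.1(i) give a characterization of the structure chosen in [4].

**Corollary 6.2.** *Consider a class of instances defined by forbidden permutations. Relaxation into this class can guarantee a constant factor on $A(V)$ if and only if the class contains all perfect instances.*

In particular, agreeable relaxations have no constant guarantee. By Theorem 6.1(ii) and juxtaposition, forbidding any permutation at all causes an additive error linear in $n$ on some instances.

## 7. Pyramids of bounded width

We now show that the factor two disappears when a pyramid may consist of a bounded number of chains.

**Theorem 7.1.** *Let $q,h,\omega$ be positive integers. In the unweighted problem:*

*(i) every instance has a relaxation of width at most $q^2$ with $OPT(V')\ge OPT(V)-20n/q$;*

*(ii) every instance has a relaxation of width at most $400(h+1)^4$ with $A(V')\le(1+4/h)A(V)$;*

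*(iii) for every multiple $n$ of $4\omega+9$, there is an instance with $n$ jobs whose relaxations of width at most $\omega$ all satisfy*
$$OPT(V')\le OPT(V)-\frac n{4\omega+9}\qquad\text{and}\qquad A(V')\ge\Big(1+\frac1{2\omega+5}\Big)A(V).$$

Part (iii) follows by juxtaposing copies of the instance of Theorem 6.1(ii) for $\pi=(2,3,\dots,\omega+2,1)$. For the other parts, we let the jobs vote on how their windows are enlarged, and use the following result.

**Theorem 7.2** ([5, Thm. 2], improving [11])**.** *Suppose that each of $N$ voters linearly orders the same finite set of candidates. For every $q\ge1$, there is a committee of at most $q$ candidates such that each candidate is ranked above all its members by at most $10N/q$ voters.*

### 7.1. The construction

Intervals have integer endpoints. A job *fits* in an interval $I$ if $I$ contains one of its placements in the original instance $V$. An interval is *private* if it contains the whole original window of some job. A family $\mathcal I$ of intervals is *admissible* if:

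- it contains all private intervals;
- every interval that contains a member is a member;
- some job fits in each member.

For an admissible $\mathcal I$, define $W_j(\mathcal I)$ as follows. Starting from $W_j$, extend the window one unit at a time at either end, as long as the new placement of $j$ belongs to $\mathcal I$. The third condition ensures that this stops. If $W_j(\mathcal I)=[r,d]$, each placement of $j$ in $[r,d]$ is original or belongs to $\mathcal I$. Moreover,
$$[r-1,\ r-1+p_j]\notin\mathcal I\qquad\text{and}\qquad[d+1-p_j,\ d+1]\notin\mathcal I. \tag{7.1}$$

The relaxation depends on a partition $V=F\cup R$ and on two positive integers $q$ and $\mu$, all chosen later.

*Jobs of $R$.* An interval is *rich* if at least $\mu$ jobs of $R$ fit in it. Let $\mathcal K$ be the admissible family of rich or private intervals. For $j\in R$, set $W'_j=W_j(\mathcal K)$.

*Jobs of $F$.* For $J\subseteq F$, let $\mathcal I_J$ be the admissible family of intervals that are private or in which some job of $J$ fits. If $j\in J$, then all placements of $j$ in $W_j(\mathcal I_J)$ belong to $\mathcal I_J$.

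The candidates are the subsets $J\subseteq F$. Each job $j\in F$ supplies two voters, and both rank the sets containing $j$ above the other sets. Among the sets containing $j$, the first voter prefers a later left end of $W_j(\mathcal I_J)$, and the second prefers an earlier right end. Ties are broken arbitrarily. Let $\mathcal C$ be the committee given by Theorem 7.2, and set
$$W'_j=\bigcap_{J\in\mathcal C:\ j\in J}W_j(\mathcal I_J).$$
The jobs of $F$ that belong to no member of $\mathcal C$ receive a common window containing all the other windows, original or relaxed.

Suppose that $j\in J$ and $W'_j\not\subseteq W_j(\mathcal I_J)$. Then one of the two voters of $j$ ranks $J$ above the whole committee. Therefore, for every $J\subseteq F$,
$$\big|\{j\in J:\ W'_j\not\subseteq W_j(\mathcal I_J)\}\big|\le 20|F|/q. \tag{7.2}$$

### 7.2. The width

**Lemma 7.3.** *Jobs that lie in one pyramid of $V'$ and have pairwise non-nested windows include at most $q^2$ jobs of $F$ and at most $2\mu-1$ jobs of $R$.*

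*Proof.* Let $t$ be the top. Consider jobs $i,j$ of its pyramid with $p_i\le p_j$ and $r'_i<r'_j$. Suppose that $r'_j$ is the left end of $W_j(\mathcal I)$ for an admissible $\mathcal I$. By (7.1), the interval $I_j=[r'_j-1,\ r'_j-1+p_j]$ is not in $\mathcal I$, so it does not contain $W_t$. As it starts before $r_t$, it must end before $d_t$. Hence $I_j\subseteq W'_i$, and
$$I_j\text{ contains a placement of }i\text{ in }V'. \tag{7.3}$$
The symmetric statement holds for right ends.

Consider first the jobs of $F$. The common outer window is nested with every window, so it can be ignored. Label each other job by a pair of members of $\mathcal C$ that contain it and that determine its left and right ends. There are at most $q^2$ labels.

Let $i$ and $j$ have the same label, with $p_i\le p_j$, and let $J$ be the first entry of the label. All placements of $i$ in $V'$ belong to $\mathcal I_J$. If $r'_i<r'_j$, then (7.3) gives $I_j\in\mathcal I_J$, contrary to (7.1). So $r'_i\ge r'_j$, and symmetrically $d'_i\le d'_j$. Jobs with equal labels therefore have nested windows.

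Now consider the jobs of $R$ in the given set, and let $j$ be a longest one. Each other job $i$ among them has $r'_i<r'_j$ or $d'_i>d'_j$. In the first case, the placement given by (7.3) is not in $\mathcal K$, because $I_j$ is not. It is therefore original, and $i$ fits in $I_j$. As $I_j$ is not rich, at most $\mu-1$ jobs are in this case. By symmetry, at most $\mu-1$ are in the second case. $\square$

### 7.3. The quality of the bound

Take an optimal schedule of $V'$ and call its placements *slots*. Form the bipartite graph that joins each job to the slots in which it fits. A matching gives a schedule of $V$. By König's theorem, there are a set $X$ of jobs and a set $Z$ of slots, with $|X|+|Z|\le A(V)$, such that
$$\text{every job that fits in a slot outside }Z\text{ belongs to }X. \tag{7.4}$$

We may assume that $Z$ contains all private slots. Indeed, if a slot outside $Z$ contains $W_x$, then $x\in X$ and $x$ fits in no other slot. We can then remove $x$ from $X$ and add that slot to $Z$.

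Call a slot *bad* if it is outside $Z$ and the job that occupies it is outside $X$. Then
$$A(V')\le A(V)+\text{number of bad slots}. \tag{7.5}$$

Let $J=F\setminus X$. A bad slot is not private and, by (7.4), no job of $J$ fits in it. So it is not in $\mathcal I_J$. If it is occupied by $j\in F$, then $j\in J$ and $W'_j\not\subseteq W_j(\mathcal I_J)$. By (7.2), the jobs of $F$ occupy at most $20|F|/q$ bad slots.

*Proof of Theorem 7.1(i).* Take $F=V$ and $R=\emptyset$. The claim follows from Lemma 7.3, inequality (7.5) and the preceding count. $\square$

*Proof of Theorem 7.1(ii).* Let $\mu=h^2$ and $q=20h(h+1)$. By Lemma 7.3, the width is at most $q^2+2\mu-1\le400(h+1)^4$ for any partition. We choose the partition so that $|F|$ is proportional to $A(V)$ rather than to $n$.

Take $G$ and $T$ from Section 4, and cut the time axis into closed *blocks* at $t_h,t_{2h},\dots$ There are at most $g/h$ cuts and at most $g/h$ bounded blocks. Each block hits at most $h$ points of $T$.

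Scan the jobs outside $G$ by non-decreasing processing time. If the window of the current job contains a block that has fewer than $\mu$ reserved jobs, *reserve* the job for one such block. Let $F$ consist of $G$ and the reserved jobs, and let $R=V\setminus F$. Then
$$|F|\le g+\mu g/h\le(h+1)A(V).$$
So the jobs of $F$ occupy at most $A(V)/h$ bad slots.

*Attach* each reserved job to its block. Attach each job of $R$ to the blocks that its original window meets in positive length but does not contain. Every job is attached to at most two blocks.

Let $I$ be a bad slot occupied by a job of $R$. By (7.4), it is not an original placement of that job. So it belongs to $\mathcal K$ and, not being private, it is rich. At most $g/h\le A(V)/h$ slots have a cut in their interior. If $I$ is not one of them, it lies in a block $B$.

We claim that at least $\mu$ jobs attached to $B$ then fit in $I$. Consider $\mu$ jobs of $R$ that fit in $I$. If none of their windows contains $B$, they are all attached to $B$. Otherwise, let $i$ be one whose window contains $B$. Since $i$ was not reserved, $B$ has $\mu$ reserved jobs of length at most $p_i\le|I|$. Their windows contain $B$, so they fit in $I$. This proves the claim.

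By (7.4), these $\mu$ attached jobs belong to $X$. Hence at most $2|X|/\mu$ blocks contain a bad slot occupied by a job of $R$. Each such slot is rich, so it hits $T$ by Lemma 4.1, and a block contains at most $h$ of them. This accounts for at most $2h|X|/\mu\le2A(V)/h$ slots.

In total there are at most $4A(V)/h$ bad slots, and (7.5) concludes the proof. $\square$

## Conclusion

For the number of on-time jobs, the worst-case factor of the best perfect relaxation is exactly two. It is reached by moving both kinds of dates, with the extent of each move guided by a greedy schedule. Minimizing the total variation gives no constant factor. With weights, the best factor is of order $\sqrt n$. In the unweighted case, pyramids of bounded width bring the factor arbitrarily close to one.

Three questions remain open. The largest additive error of the best perfect relaxation lies between $\lfloor n/3\rfloor$ and $n/2$, and we have not determined it. The width needed for the factor $1+\varepsilon$ lies between $\Omega(\varepsilon^{-1})$ and $O(\varepsilon^{-4})$. Lastly, the election of Section 7 has exponentially many candidates, and we give no efficient way to compute the resulting relaxation.
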